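\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calW}{\mathcal W}
\newcommand{\wCD}{\operatorname{wCD}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\hb}{\widehat\beta}

\title{Kandinsky Conformal Prediction\\ with Exponentially Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
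\maketitle

\begin{abstract}
Kandinsky conformal prediction calibrates prediction sets on $d$ overlapping or fractional groups by fitting a score threshold that is linear in the group memberships. With $n$ calibration points, its training-conditional coverage deviation is known to be $O(\sqrt{d/n}+d/n)$, which says nothing once there are more groups than points. We show that the dependence on $d$ can be made logarithmic. Under the same assumptions, and with a threshold from the same linear class, we obtain deviation $O(n^{-1/3}\log d)$. The algorithm solves one linear program, a quantile regression with a randomly weighted $\ell_1$ penalty. The main step is to prove that the random weights force the solution to be sparse on every dataset, without any condition on the design or on the true quantiles. A second algorithm attains the minimax rate $\sqrt{\log d/n}$, up to logarithmic factors in $n$, when the score and its conditional density are polynomially bounded. Both algorithms also satisfy an oracle inequality for the pinball loss.
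\end{abstract}

\section{Introduction}

Conformal prediction \citep{VGS05} turns a trained model and a calibration sample $\{(X_i,Y_i)\}_{i\in[n]}$ into a set-valued predictor $\calC$ that should contain the label of a new point with probability $1-\alpha$. A predictor is usually calibrated once and then used many times. One therefore wants \emph{training-conditional} validity \citep{V12}: for most calibration samples, the fitted predictor has coverage close to $1-\alpha$. One also wants this to hold on subpopulations, which in general overlap.

\citet{BWW25}, building on \citet{JNRR23} and \citet{GCC23}, describe the subpopulations by a basis $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^d$. Their method, Kandinsky conformal prediction, regresses a non-conformity score on $\Phi$ with the pinball loss, and keeps the labels whose score lies below the fitted threshold. They assume only that the data are i.i.d.\ and that the score is continuously distributed given $\Phi$. Their main result (Theorem~3.1 there) is that, with probability $1-\delta$, the coverage deviation under every weight $w_\beta=\Phi^\top\beta$ satisfies
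\begin{equation}\label{eq:old}
|\wCD(\calC,\alpha,w_\beta)|\le\|\beta\|_1\left(C\sqrt{\frac dn}+\frac dn+\max\{\alpha,1-\alpha\}\sqrt{\frac{2\ln(4d/\delta)}{n}}\right).
\end{equation}

This guarantee requires $d\ll n$, whereas natural families of overlapping groups are very large. Fixing any four out of thirty binary attributes already defines more than $400{,}000$ groups. A better analysis of the same regression cannot lift the requirement, because unpenalized quantile regression can have a coverage bias of order $d/n$ \citep{BMWX21}. We ask whether any method that returns a linear threshold can avoid it.

We show that one can. A number of samples polylogarithmic in $d$ suffices, under exactly the assumptions behind \eqref{eq:old}. Only the training step changes, and prediction sets are formed as before. Our contributions are the following.
\begin{enumerate}
\item We give an algorithm, consisting of one linear program, for which
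\[
|\wCD(\calC,\alpha,w_\beta)|\le C\|\beta\|_1\left(\frac{\ln(2d)}{n^{1/3}}+\sqrt{\frac{\ln(1/\delta)}{n}}\right)
\]
(Theorem~\ref{thm:main}). For constant $\delta$, the sample size needed for deviation $\Delta$ drops from $O(d/\Delta^2)$ to $O(\log^3(2d)/\Delta^3)$. The deviation tends to zero whenever $d=\exp(o(n^{1/3}))$. In particular, $\sqrt{d/n}$ is not the minimax rate for the problem in \eqref{eq:old}.

\item We prove that exponentially distributed penalty weights make $\ell_1$-penalized quantile regression sparse for every bounded design and all responses (Lemma~\ref{lem:sparse}). This is what removes the polynomial dependence on $d$.

\item If the score and its conditional density are bounded by a polynomial in $n$, then $O(\log n)$ linear programs give each group of mass $\pi_G$ a conditional coverage error of order $\sqrt{\log d/(n\pi_G)}$, up to logarithmic factors in $n$ (Theorem~\ref{thm:rec} and Corollary~\ref{cor:rec}). Every bounded score meets this condition after it is perturbed by noise of size $1/\mathrm{poly}(n)$.
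\end{enumerate}
Our lower bound has order $\sqrt{\log d/n}$ (Proposition~\ref{prop:lower}). We do not determine whether the exponent $1/3$ can be raised to $1/2$ under continuity alone.

\subsection{Related Work}

Quantile regression was proposed for overlapping groups by \citet{JNRR23}, and for general linear classes of weights by \citet{GCC23}. Its training-conditional coverage was analyzed further by \citet{ACDK24}, \citet{BWW25} and \citet{D25}. These bounds all grow at least as fast as $\sqrt{d/n}$. \citet{GCC25} correct the bias of quantile regression in high dimensions, with asymptotic guarantees when $d/n$ converges to a constant.

Logarithmic dependence on the number of groups is known for other kinds of predictors. The multivalid algorithms of \citet{BGJNRR22} and \citet{JNRR23} achieve it under a quantitative smoothness assumption on the score, with thresholds that are not linear in $\Phi$. For the prediction of means, \citet{NR26} achieve it with deterministic predictors obtained by rounding a mixture. We return a single coefficient vector, and our main theorem involves no smoothness parameter.

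Quantile regression with an $\ell_1$ penalty was studied by \citet{BC11} under sparsity and eigenvalue conditions. Random penalty weights were used for variable selection in the randomised Lasso of \citet{MB10}. Our proof of sparsity combines two known devices. One is the greedy approximation argument behind multiaccuracy \citep{TTV09,HKRR18}, which was used to bound covering numbers by \citet{HPR22}. The other is the use of memoryless exponential shifts to limit near-ties \citep{KV05,MPX13}. To pass from the sample to the population we use the injectivity of a sign map. This is a form of the outmap property of unique sink orientations \citep{SW01}, which arise from linear programs \citep{GS06}. The signs in question are those of the dual variables, whose connection to leave-one-out coverage is due to \citet{GCC25}.

Finally, the coverage deviation is a subgradient of the population pinball loss. Our task is therefore a case of finding near-stationary points of a stochastic convex objective; see \citet{ADS26} for the nonsmooth version of that problem. Section~\ref{sec:rec} adapts the recursive regularization of \citet{AZ18} and \citet{FSSSSW19}. The latter showed, in the Euclidean norm, that the sample complexity depends only logarithmically on smoothness.

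\section{Preliminaries}

We use the setting of \citet{BWW25}. The triples $(X_i,Y_i,\varepsilon_i)$, $i\in[n]$, and the test triple $(X,Y,\varepsilon)$ are i.i.d., where $\varepsilon$ is independent noise for a possibly randomized score function $\widetilde S$. The basis is $\Phi=(\phi_1,\dots,\phi_d):\mathcal X\times\mathcal Y\to[-1,1]^d$, and $\calW=\{w_\beta=\Phi^\top\beta:\beta\in\RR^d\}$. We write $S_i=\widetilde S(X_i,Y_i,\varepsilon_i)$, $\Phi_i=\Phi(X_i,Y_i)$ and $\phi_{ij}=\phi_j(X_i,Y_i)$, and drop the index $i$ for the test point. The number of nonzero coordinates of $\beta$ is $\|\beta\|_0$, and $C$ denotes an absolute constant that may change between occurrences.

\begin{assumption}\label{as:cont}
The conditional distribution of $S$ given $\Phi$ almost surely has no atoms.
\end{assumption}

A fitted vector $\hb\in\RR^d$ defines the prediction set
\begin{equation}\label{eq:set}
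\calC(x;\varepsilon)=\big\{y:\widetilde S(x,y,\varepsilon)\le\Phi(x,y)^\top\hb\big\}.
\end{equation}

\begin{definition}[Weighted Coverage Deviation]
For a fixed predictor $\calC$ and a weight function $w$,
\[
\wCD(\calC,\alpha,w)=\EE\big[w(X,Y)\big(\one\{Y\in\calC(X;\varepsilon)\}-(1-\alpha)\big)\big].
\]
\end{definition}

Let $g(\beta)=\EE[\Phi\,(\one\{S\le\Phi^\top\beta\}-(1-\alpha))]\in\RR^d$. The set \eqref{eq:set} has $\wCD(\calC,\alpha,w_\beta)=\beta^\top g(\hb)$. Hence a bound of the form \eqref{eq:old} is the same as a bound on $\|g(\hb)\|_\infty$.

\begin{definition}[Pinball Loss and Risk]
Let $\ell_\alpha(\theta,s)=\max\{\alpha(\theta-s),(1-\alpha)(s-\theta)\}$ and $R(\beta)=\EE[\ell_\alpha(\Phi^\top\beta,S)-\ell_\alpha(0,S)]$.
\end{definition}

The loss is convex and $1$-Lipschitz in $\theta$. Its subdifferential is $\{\alpha\}$ for $\theta>s$, $\{\alpha-1\}$ for $\theta<s$, and $[\alpha-1,\alpha]$ for $\theta=s$. Thus $R$ is finite and convex without any moment condition, and $g(\beta)\in\partial R(\beta)$.

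\section{Randomly Penalized Kandinsky Conformal Prediction}\label{sec:main}

Unpenalized quantile regression can interpolate $d$ of the calibration scores, and the interpolated points bias its coverage. An $\ell_1$ penalty of size $\lambda$ tolerates an empirical deviation of $\lambda$ on each group. In return, one hopes for a solution with few nonzero coordinates, which can interpolate only few points. The usual bounds on the size of the support involve eigenvalues of the design, and these can be very large when groups overlap heavily. Algorithm~\ref{alg:main} avoids them by drawing the penalty of each coordinate at random from $[\lambda,2\lambda]$. The proofs for this section are in Appendix~\ref{app:main}.

\begin{algorithm}[h]
\caption{Randomly Penalized Quantile Regression}\label{alg:main}
\textbf{Input:} $\{(\Phi_i,S_i)\}_{i\in[n]}$, level $\alpha$, penalty size $\lambda>0$
\begin{algorithmic}[1]
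\STATE Set $L=\ln(2d+1)$ and $b=\lambda/L$.
\STATE Draw $E_1,\dots,E_d$ independently from the standard exponential distribution conditioned on $[0,L]$, and set $\lambda_j=2\lambda-bE_j$.
\STATE Compute
\[
\hb\in\arg\min_{\beta\in\RR^d}\ \frac1n\sum_{i=1}^n\ell_\alpha(\Phi_i^\top\beta,S_i)+\sum_{j=1}^d\lambda_j|\beta_j|.
\]
\end{algorithmic}
\textbf{Return:} $\hb$
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha,\delta\in(0,1)$ and $n,d\ge1$, and suppose that Assumption~\ref{as:cont} holds. Run Algorithm~\ref{alg:main} with
\[
\lambda=\frac{2\ln(2d+1)}{n^{1/3}}+6\sqrt{\frac{\ln(20d\sqrt n/\delta)}{n}}.
\]
With probability at least $1-\delta$ over the calibration data and the penalties, the prediction set \eqref{eq:set} satisfies
\[
|\wCD(\calC,\alpha,w_\beta)|\le3\lambda\|\beta\|_1\qquad\text{for every }\beta\in\RR^d.
\]
On the same event, $\|\hb\|_0\le\lambda n$, and $R(\hb)\le R(\beta)+3\lambda\|\beta\|_1$ for every $\beta\in\RR^d$.
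\end{theorem}

Since $\lambda\le C(n^{-1/3}\ln(2d)+\sqrt{\ln(1/\delta)/n})$, this gives the bound stated in the introduction. The penalties are drawn once during training, and no randomness is added at test time. The last assertion shows that the threshold remains a good quantile estimate: it competes in pinball risk with every element of $\calW$ whose coefficients have moderate norm.

The proof has two parts. By the optimality conditions, an empirical subgradient $x$ of the loss lies in the random box $\prod_j[-\lambda_j,\lambda_j]$, and it touches one facet for each nonzero coordinate of $\hb$. All possible values of $x$ are covered, to accuracy $b$ in $\ell_\infty$, by $e^{L/b^2}$ points. For each of these points, the probability of lying almost inside the box and close to $k$ of its facets is $e^{-\Omega(k)}$. Hence $\|\hb\|_0=O(L/b^2)$. In the second part we show that $g(\hb)$ differs from $x$ by at most $\|\hb\|_0/n$, plus the sampling error of a single fixed threshold. The total error is then of order $bL+L/(nb^2)$, and we take $b\asymp n^{-1/3}$.

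\paragraph{A Lower Bound}
Some dependence on $d$ is necessary, even for well-behaved scores. The next statement is a version of the lower bound of \citet{ACDK24}, written for the $\ell_1$ normalization.

\begin{proposition}\label{prop:lower}
For every $d\ge2$ there is a basis $\Phi$ of size $d$ with the following property. For all $n$ and $\alpha$, and every possibly randomized algorithm that returns $\hb\in\RR^d$, there is a distribution, with $S\in[0,1]$ and conditional score density at most $3/2$, such that
\[
\EE\|g(\hb)\|_\infty\ge\frac1{16}\min\left\{\sqrt{\frac{\alpha(1-\alpha)\lfloor\log_2d\rfloor}{n}},\ \alpha(1-\alpha)\right\}.
\]
\end{proposition}

\subsection{Applications}\label{sec:app}

\paragraph{Overlapping and Fractional Groups}
Let $Z$ be an attribute of the test point, possibly unobserved, with $\varepsilon$ independent of $(X,Y,Z)$. Let $\calG$ be a finite family of sets of values of $Z$, each with $\pi_G=\PP[Z\in G]>0$. As in \citet{BWW25}, take the basis $\phi_G(x,y)=\PP[Z\in G\mid X=x,Y=y]$, which is assumed known. Ordinary groups are the case $Z=(X,Y)$. For a fixed predictor, write $\pi_G(\calC)=\PP[Y\in\calC(X;\varepsilon)\mid Z\in G]$.

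\begin{corollary}\label{cor:group}
In the setting of Theorem~\ref{thm:main} with this basis, with probability at least $1-\delta$, every $G\in\calG$ satisfies
\[
|\pi_G(\calC)-(1-\alpha)|\le\frac C{\pi_G}\left(\frac{\ln(2|\calG|)}{n^{1/3}}+\sqrt{\frac{\ln(1/\delta)}n}\right).
\]
\end{corollary}

\paragraph{Distribution Shifts}
Suppose that a test distribution of $(X,Y)$ has density $w_\beta$ with respect to the calibration distribution. Its coverage is then $1-\alpha+\wCD(\calC,\alpha,w_\beta)$. On the event of Theorem~\ref{thm:main}, the coverage is within $3\lambda B$ of $1-\alpha$ for all such shifts with $\|\beta\|_1\le B$ simultaneously.

\section{Recentered Quantile Regression}\label{sec:rec}

In this section we improve the dependence on $n$ when the continuity of the score is quantified, even very weakly. Define
\[
\omega(h)=\sup_{\beta\in\RR^d}\PP\big[|S-\Phi^\top\beta|\le h\big],\qquad \nu_j=\big(\EE\phi_j^2\big)^{1/2}.
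\]
Algorithm~\ref{alg:rec} solves $T$ penalized regressions on separate parts of the data, and centers each penalty at the previous solution. This is the scheme of \citet{AZ18} and \citet{FSSSSW19}, with their geometrically growing quadratic penalties replaced by linearly growing weighted $\ell_1$ penalties. Each round halves the scale at which the solution is known to be nearly stationary. The proofs are in Appendix~\ref{app:rec}.

\begin{algorithm}[h]
\caption{Recentered Quantile Regression}\label{alg:rec}
\textbf{Input:} $\{(\Phi_i,S_i)\}_{i\in[n]}$, $\alpha$, $\delta$, number of rounds $1\le T<n$
\begin{algorithmic}[1]
\STATE Fix disjoint sets $I_0,\dots,I_T\subseteq[n]$, each of size $m=\lfloor n/(T+1)\rfloor$.
\STATE Set $\tau=\sqrt{\ln(2d(T+1)^2/\delta)/m}$, $\eta=8\tau$ and $\beta^0=0$.
\STATE Set $a_j=\big(\frac1m\sum_{i\in I_0}\phi_{ij}^2\big)^{1/2}+2\tau$, and let $\|u\|_a=\sum_ja_j|u_j|$.
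\STATE For $t=1,\dots,T$, compute
\[
\beta^t\in\arg\min_{\beta\in\RR^d}\ \frac1m\sum_{i\in I_t}\ell_\alpha(\Phi_i^\top\beta,S_i)+(8t-4)\,\eta\,\|\beta-\beta^{t-1}\|_a,
\]
breaking ties by any fixed measurable rule.
\end{algorithmic}
\textbf{Return:} $\hb=\beta^T$
\end{algorithm}

\begin{theorem}\label{thm:rec}
Let $\alpha,\delta\in(0,1)$, and let $M>0$ satisfy $\PP[|S|>M]\le1/n$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:rec} satisfies, for every $\beta\in\RR^d$,
\begin{align*}
|\wCD(\calC,\alpha,w_\beta)|&\le80\,T\tau\sum_{j=1}^d(\nu_j+3\tau)|\beta_j|+\omega\big(nM2^{-T}\big)\|\beta\|_1,\\
R(\hb)-R(\beta)&\le48\,\tau\sum_{j=1}^d(\nu_j+3\tau)|\beta_j|+3TM2^{-T}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:rec}
Suppose in addition that $S$ has a conditional density at most $\kappa$ given $\Phi$, and that $T=\lceil\log_2(2\kappa Mn^2)\rceil$ satisfies $1\le T<n$. With probability at least $1-\delta$,
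\[
|\wCD(\calC,\alpha,w_\beta)|\le C\|\beta\|_1\,T^{3/2}\sqrt{\frac{\ln(2dT/\delta)}n}\qquad\text{for every }\beta\in\RR^d.
\]
For the group basis of Section~\ref{sec:app}, on the same event,
\[
|\pi_G(\calC)-(1-\alpha)|\le C\,T^{3/2}\sqrt{\frac{\ln(2|\calG|T/\delta)}{n\pi_G}}\qquad\text{for every }G\in\calG.
\]
\end{corollary}

The proof applies equally to any larger $T<n$, so an upper bound on $\kappa M$ is enough to run the algorithm. If $\kappa M\le\mathrm{poly}(n)$, then $T=O(\log n)$. For fixed $\alpha$ and $\delta$, the first bound then matches the rate in Proposition~\ref{prop:lower} up to logarithmic factors in $n$. The second bound is governed by $n\pi_G$, the expected number of calibration points in the group.

The density condition can be enforced by randomizing the score. Given any score with values in $[-1,1]$, possibly with atoms, add independent noise uniform on $[-n^{-10},n^{-10}]$. Then $M=2$ and $\kappa=n^{10}/2$ are valid for every data distribution.

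\appendix

\section{Proofs and Remarks from Section~\ref{sec:main}}\label{app:main}

\subsection{Proofs from Section~\ref{sec:main}}

The objective of Algorithm~\ref{alg:main} is convex and coercive, so a minimizer $\hb$ exists. By the optimality conditions, there are \emph{multipliers} $\gamma_i\in\partial_\theta\ell_\alpha(\Phi_i^\top\hb,S_i)$ such that $x=\frac1n\sum_i\gamma_i\Phi_i$ satisfies
\begin{equation}\label{eq:kkt}
|x_j|\le\lambda_j\ \text{ for all }j,\qquad x_j=-\lambda_j\sign(\hb_j)\ \text{ whenever }\hb_j\ne0.
\end{equation}
The vector $x$ belongs to
\[
K=\Big\{\frac1n\sum_{i=1}^n\gamma_i\Phi_i:\gamma\in[-1,1]^n\Big\},
\]
a set that depends neither on the scores nor on the penalties. We first show that $K$ has a small cover.

\begin{lemma}\label{lem:net}
For all $\Phi_1,\dots,\Phi_n\in[-1,1]^d$ and $b>0$, there is a set $N\subseteq\RR^d$ with $|N|\le(2d+1)^{1/b^2}$ such that every point of $K$ is within $\ell_\infty$ distance $b$ of a point of $N$.
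\end{lemma}

\begin{proof}
Give $\RR^n$ the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm. The columns $c_j=(\phi_{ij})_{i\in[n]}$ have norm at most one, and a point of $K$ has coordinates $\langle\gamma,c_j\rangle$ for some $\gamma$ with $\|\gamma\|\le1$. Start from $u=0$. While some $j$ has $|\langle\gamma-u,c_j\rangle|>b$, add $b\sign(\langle\gamma-u,c_j\rangle)\,c_j$ to $u$. Each step decreases $\|\gamma-u\|^2$ by
\[
2b|\langle\gamma-u,c_j\rangle|-b^2\|c_j\|^2>b^2,
\]
so there are at most $\lfloor1/b^2\rfloor$ steps. The final $u$ is a sum of $\lfloor1/b^2\rfloor$ elements of $\{0,\pm bc_1,\dots,\pm bc_d\}$. Let $N$ consist of the vectors $(\langle u,c_j\rangle)_{j\in[d]}$ over all such sums $u$.
\end{proof}

The next lemma says that no point of $K$ lies on many facets of the random box. It makes no assumption on how the data are generated.

\begin{lemma}\label{lem:sparse}
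Fix $\Phi_1,\dots,\Phi_n\in[-1,1]^d$ and $\lambda>0$, and draw the penalties as in Algorithm~\ref{alg:main}. With probability at least $1-\delta/2$, every $x\in K$ with $|x_j|\le\lambda_j$ for all $j$ has at most
\[
k=e^2\left(\frac L{b^2}+\ln\frac4\delta\right)
\]
coordinates with $|x_j|=\lambda_j$. On this event, $\|\hb\|_0\le k$ for all scores $S_1,\dots,S_n$ and every minimizer $\hb$.
\end{lemma}

\begin{proof}
Let $N$ be the cover from Lemma~\ref{lem:net}. For $y\in N$, let $J_y=\{j:\lambda_j\le|y_j|+b\}$, and consider the event
\[
B_y=\big\{|J_y|>k,\ \text{ and }\ \lambda_j\ge|y_j|-b\text{ for all }j\in J_y\big\}.
\]
Suppose that $x$ violates the claim, and take $y\in N$ with $\|x-y\|_\infty\le b$. Then $\lambda_j\ge|x_j|\ge|y_j|-b$ for all $j$, and every $j$ with $|x_j|=\lambda_j$ lies in $J_y$. So $B_y$ occurs, and it suffices to bound $\PP[\bigcup_yB_y]$.

First let the $E_j$ be standard exponential variables without conditioning. Put $t_j=(2\lambda-|y_j|-b)/b$. Then $j\in J_y$ means $E_j\ge t_j$, and $\lambda_j\ge|y_j|-b$ means $E_j\le t_j+2$. For every real $t$,
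\[
\PP[E_j\le t+2\mid E_j\ge t]\le1-e^{-2}.
\]
For $t\ge0$ this holds with equality by memorylessness, and for $t<0$ the left side is $\PP[E_j\le t+2]\le\PP[E_j\le2]$. Given the set $J_y$, the variables $E_j$ remain independent, and each $E_j$ with $j\in J_y$ is conditioned only on $E_j\ge t_j$. Hence $\PP[B_y]\le(1-e^{-2})^k\le\exp(-k/e^2)$, and
\[
\PP\Big[\bigcup_{y\in N}B_y\Big]\le\exp\Big(\frac L{b^2}-\frac k{e^2}\Big)=\frac\delta4.
\]
The algorithm uses this distribution conditioned on $\max_jE_j\le L$. That event has probability at least $1-d/(2d+1)>1/2$, so conditioning at most doubles the bound. The assertion about $\hb$ follows from \eqref{eq:kkt}.
\end{proof}

We now rule out degenerate configurations. For a finite, possibly empty, set $I$ of data points, let
\[
F_I(\beta)=\frac1n\sum_{i\in I}\ell_\alpha(\Phi_i^\top\beta,S_i)+\sum_{j=1}^d\lambda_j|\beta_j|.
\]

\begin{lemma}\label{lem:generic}
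Draw $2n$ i.i.d.\ points satisfying Assumption~\ref{as:cont}, and draw the penalties independently of them. Almost surely:
\begin{enumerate}
\item[(a)] for every $I\subseteq[2n]$, the function $F_I$ has a unique minimizer $\beta_I$;
\item[(b)] $S_i\ne\Phi_i^\top\beta_I$ for every $I\subseteq[2n]$ and $i\notin I$;
\item[(c)] for every $\beta\in\RR^d$, at most $\|\beta\|_0$ indices $i$ satisfy $S_i=\Phi_i^\top\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the data and $I$. As a function of $(\lambda_j)_j\in(0,\infty)^d$, the value $\min_\beta F_I(\beta)$ is finite and is an infimum of affine functions. It is therefore concave, and differentiable almost everywhere. The penalties have a joint density, so they almost surely form a point of differentiability. For every minimizer $\beta$, the vector $(|\beta_j|)_j$ is a supergradient of the value, so this vector is the same for all minimizers. If $\beta$ and $\beta'$ are minimizers, then so is their midpoint. Thus $|\beta_j|=|\beta'_j|=|\beta_j+\beta'_j|/2$ for all $j$, which forces $\beta=\beta'$.

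(b) The vector $\beta_I$ is independent of $(\Phi_i,S_i)$, and $S_i$ has no atoms given $\Phi_i$.

(c) This is the usual interpolation argument, as in \citet{GCC23} and \citet{BWW25}, applied to each support. Condition on all the $\Phi_i$, so that the scores are independent and have no atoms. Fix $J\subseteq[d]$ and $I\subseteq[2n]$ with $|I|=|J|+1$. There is a nonzero $c\in\RR^I$ with $\sum_{i\in I}c_i\phi_{ij}=0$ for all $j\in J$. If a vector supported on $J$ interpolates all the points in $I$, then $\sum_{i\in I}c_iS_i=0$, which has probability zero. There are finitely many pairs $(I,J)$.
\end{proof}

The last lemma compares $x$ with the population deviation. Uniform convergence over sparse thresholds would cost about $\sqrt{\|\hb\|_0\ln d/n}$ here. A counting argument avoids the square root.

\begin{lemma}\label{lem:gen}
Suppose that Assumption~\ref{as:cont} holds, and let $\Lambda=\ln(20d\sqrt n/\delta)$. With probability at least $1-\delta/2$, for every choice of multipliers in \eqref{eq:kkt},
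\[
\|g(\hb)-x\|_\infty\le\frac{\|\hb\|_0}n+4\sqrt{\frac\Lambda n}.
\]
\end{lemma}

\begin{proof}
Draw $2n$ i.i.d.\ points and, independently, a uniformly random set $A\subseteq[2n]$ of size $n$. We may regard the points in $A$ as the calibration sample, so that $\hb=\beta_A$. In Steps 1 and 2, the $2n$ points and the penalties are fixed and satisfy the conclusions of Lemma~\ref{lem:generic}.

\emph{Step 1: an injective sign map.}
For each set $A$ of size $n$, fix multipliers $(\gamma^A_i)_{i\in A}$ for $\beta_A$. For $i\in[2n]$, let $\zeta_i(A)\in\{-1,1\}$ be the sign of $\Phi_i^\top\beta_A-S_i$ if this number is nonzero. Otherwise $i\in A$ by Lemma~\ref{lem:generic}(b), and we set $\zeta_i(A)=1$ if $\gamma_i^A\ge0$ and $\zeta_i(A)=-1$ if $\gamma_i^A<0$. Then
\begin{equation}\label{eq:signs}
\zeta_i(A)\gamma_i^A\ge0\ \text{ for }i\in A,\qquad
\zeta_i(A)(\Phi_i^\top\beta_A-S_i)\ge0\ \text{ for all $i$, strictly if }i\notin A.
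\end{equation}
Let $\sigma_i(A)=-1$ for $i\in A$ and $\sigma_i(A)=1$ otherwise, and put $t_i(A)=\sigma_i(A)\zeta_i(A)$. We claim that the map $A\mapsto t(A)\in\{-1,1\}^{2n}$ is injective.

Suppose that $A\ne B$ and $t(A)=t(B)$. The set $A\setminus B$ is nonempty, and each of its elements has $\zeta_i(A)=-\zeta_i(B)$. By \eqref{eq:signs}, for $i\in A\setminus B$,
\begin{equation}\label{eq:strict}
\zeta_i(A)\,\Phi_i^\top(\beta_B-\beta_A)=-\zeta_i(B)(\Phi_i^\top\beta_B-S_i)-\zeta_i(A)(\Phi_i^\top\beta_A-S_i)<0.
\end{equation}
In particular $\beta_A\ne\beta_B$. The optimality conditions for $\beta_A$ show that $-\frac1n\sum_{i\in A\setminus B}\gamma_i^A\Phi_i$ is a subgradient of $F_{A\cap B}$ at $\beta_A$. Therefore
\[
F_{A\cap B}(\beta_B)-F_{A\cap B}(\beta_A)\ge\frac1n\sum_{i\in A\setminus B}\big(-\gamma_i^A\,\Phi_i^\top(\beta_B-\beta_A)\big)\ge0,
\]
where each summand is nonnegative by \eqref{eq:signs} and \eqref{eq:strict}. The same holds with $A$ and $B$ exchanged, so the left side is zero and every summand vanishes. Since \eqref{eq:strict} is strict, $\gamma_i^A=0$ for all $i\in A\setminus B$. The subgradient above is then zero, so $\beta_A$ minimizes $F_{A\cap B}$. By symmetry, so does $\beta_B$. This contradicts Lemma~\ref{lem:generic}(a).

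\emph{Step 2: comparing the two halves.}
Fix $j\in[d]$. By Hoeffding's inequality, at most $2\cdot4^ne^{-\Lambda}$ vectors $t\in\{-1,1\}^{2n}$ have $|\sum_i\phi_{ij}t_i|>2\sqrt{n\Lambda}$. Both $A\mapsto t(A)$ and $A\mapsto\sigma(A)$ are injective, and there are $\binom{2n}n\ge4^n/(2\sqrt n)$ sets $A$. Hence, with probability at least $1-8\sqrt n\,e^{-\Lambda}$ over $A$,
\[
\Big|\sum_{i=1}^{2n}\phi_{ij}t_i(A)\Big|\le2\sqrt{n\Lambda}\qquad\text{and}\qquad\Big|\sum_{i=1}^{2n}\phi_{ij}\sigma_i(A)\Big|\le2\sqrt{n\Lambda}.
\]
Let $\psi_i=\frac12\zeta_i(A)+\alpha-\frac12\in\{\alpha-1,\alpha\}$. Since $\sigma_i\psi_i=\frac12t_i+(\alpha-\frac12)\sigma_i$, these two bounds imply
\begin{equation}\label{eq:halves}
\Big|\frac1n\sum_{i\notin A}\phi_{ij}\psi_i-\frac1n\sum_{i\in A}\phi_{ij}\psi_i\Big|\le2\sqrt{\frac\Lambda n}.
\end{equation}

\emph{Step 3: identifying the two averages.}
For $i\notin A$ we almost surely have $\psi_i=\one\{S_i\le\Phi_i^\top\beta_A\}-(1-\alpha)$. Given $A$, the points in $A$ and the penalties, the other $n$ points are an i.i.d.\ sample. By Hoeffding's inequality, the first average in \eqref{eq:halves} is within $\sqrt{2\Lambda/n}$ of $g_j(\beta_A)$ with probability at least $1-2e^{-\Lambda}$.

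For $i\in A$ and any valid multiplier $\gamma_i$, we have $\psi_i=\gamma_i$ unless $S_i=\Phi_i^\top\beta_A$, and in that case $|\psi_i-\gamma_i|\le1$. By Lemma~\ref{lem:generic}(c), the second average in \eqref{eq:halves} is within $\|\beta_A\|_0/n$ of $x_j$.

We add the three errors and use $2+\sqrt2\le4$. The total failure probability over all $j$ is at most $d(8\sqrt n+2)e^{-\Lambda}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\lambda=2Ln^{-1/3}+6\sqrt{\Lambda/n}$. If $\lambda>1$, then \eqref{eq:kkt} forces $\hb=0$, because $\|x\|_\infty\le1$. All the claims then follow from $\|g(0)\|_\infty\le1$ and $R(0)-R(\beta)\le\|\beta\|_1$.

Let $\lambda\le1$, so that $\sqrt{\Lambda/n}\le1/6$. The events of Lemmas~\ref{lem:sparse} and~\ref{lem:gen} hold together with probability at least $1-\delta$. Since $b\ge2n^{-1/3}$, $\ln(4/\delta)\le\Lambda$ and $e^2<8$, on these events
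\[
\frac{\|\hb\|_0}n\le\frac{e^2L}{4n^{1/3}}+\frac{e^2\Lambda}n\le\frac{2L}{n^{1/3}}+2\sqrt{\frac\Lambda n}=\lambda-4\sqrt{\frac\Lambda n}.
\]
Thus $\|\hb\|_0\le\lambda n$ and $\|g(\hb)-x\|_\infty\le\lambda$. As $|x_j|\le\lambda_j\le2\lambda$, we obtain $\|g(\hb)\|_\infty\le3\lambda$, which is the coverage bound.

For the risk bound, \eqref{eq:kkt} and $\lambda_j\ge\lambda$ give, for every $j$,
\[
g_j(\hb)\hb_j\le x_j\hb_j+\lambda|\hb_j|=(\lambda-\lambda_j)|\hb_j|\le0.
\]
Since $g(\hb)\in\partial R(\hb)$, it follows that $R(\hb)-R(\beta)\le g(\hb)^\top(\hb-\beta)\le3\lambda\|\beta\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Assouad's method. Let $p=\lfloor\log_2d\rfloor$ and let $X$ be uniform on $[p]$. The basis consists of all $2^p$ functions from $[p]$ to $\{-1,1\}$, padded with zero functions. The score is $S=Y\in[0,1]$. Put $v=\alpha(1-\alpha)$ and $\theta=\frac14\min\{\sqrt{vp/n},v\}$.

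For $z\in\{-1,1\}^p$, define $P_z$ as follows. Given $X=l$, the score is uniform on $[0,1-\alpha]$ with probability $1-\alpha+z_l\theta$, and uniform on $(1-\alpha,1]$ otherwise. Its density is at most $3/2$, because $\theta\le\frac12\min\{\alpha,1-\alpha\}$. Let $q_l$ be the fitted threshold at $X=l$. Maximizing over the sign patterns in the basis gives
\[
\|g(\hb)\|_\infty=\frac1p\sum_{l=1}^p\big|P_z[S\le q_l\mid X=l]-(1-\alpha)\big|.
\]
The $l$th term is at least $\theta$ if $z_l=1$ and $q_l\ge1-\alpha$, and also if $z_l=-1$ and $q_l<1-\alpha$.

Let $z$ and $z'$ differ only in coordinate $l$, with $z_l=1$. Bounding the Kullback--Leibler divergence of two Bernoulli laws by their $\chi^2$ divergence,
\[
\mathrm{KL}(P_z^n\,\|\,P_{z'}^n)\le\frac np\cdot\frac{4\theta^2}{(1-\alpha-\theta)(\alpha+\theta)}\le\frac{8n\theta^2}{pv}\le\frac12.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniformly random $z$, the $l$th term is at least $\theta$ with probability at least $1/4$. Some $z$ therefore has $\EE\|g(\hb)\|_\infty\ge\theta/4$.
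\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Conditioning on $(X,Y,\varepsilon)$ gives
\begin{equation}\label{eq:group}
\pi_G(\calC)-(1-\alpha)=\wCD(\calC,\alpha,\phi_G)/\pi_G.
\end{equation}
Apply Theorem~\ref{thm:main} to the coordinate vectors.
\end{proof}

\subsection{Comparison with Previous Results}

Theorem~\ref{thm:main} has the same hypotheses, the same class of thresholds and the same error measure as \eqref{eq:old}. For constant $\delta$, its bound is of smaller order when $d/\ln^2(2d)\gg n^{1/3}$. For smaller $d$, the bound \eqref{eq:old} is at least as good, up to a constant. The choice between the two algorithms can be made before seeing the data.

\citet{BWW25} describe the rate $\sqrt{d/n}$ as optimal on the basis of the lower bound of \citet{ACDK24}. That lower bound takes a supremum over a class of binary weight functions of VC dimension $d$. When such a class is written in a basis of size $d$, the coefficient vectors can have $\ell_1$ norm of order $d$. The lower bound therefore does not apply to the normalization by $\|\beta\|_1$ in \eqref{eq:old}, which is the one that yields coverage on $d$ given groups. Our results concern that normalization. They do not improve the rate uniformly over all $w\in\calW$ with $\|w\|_\infty\le1$.

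\subsection{Computational Details}

Splitting the coefficients and the residuals into positive and negative parts turns Algorithm~\ref{alg:main} into a linear program with $2(n+d)$ nonnegative variables and $n$ equality constraints. Algorithm~\ref{alg:rec} solves $T$ such programs, with $m$ in place of $n$. On the event of Theorem~\ref{thm:main}, evaluating the threshold of Algorithm~\ref{alg:main} at a test point involves at most $\lambda n$ of the basis functions.

\section{Proofs from Section~\ref{sec:rec}}\label{app:rec}

Throughout this appendix, $\|\cdot\|$ means $\|\cdot\|_a$. Let
\[
\widehat R_t(\beta)=\frac1m\sum_{i\in I_t}\big[\ell_\alpha(\Phi_i^\top\beta,S_i)-\ell_\alpha(0,S_i)\big],\qquad
D_t(u)=(\widehat R_t-R)(\beta^{t-1}+u)-(\widehat R_t-R)(\beta^{t-1}).
\]
We use two standard inequalities. In both, $H$ is convex and increasing, and the $\xi_i$ are independent uniform signs. Symmetrization \citep[Lemma~2.3.1]{VW96} states that, for i.i.d.\ $Z_i$,
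\[
\EE H\Big(\sup_f\Big|\sum_i\big(f(Z_i)-\EE f(Z_i)\big)\Big|\Big)\le\EE H\Big(2\sup_f\Big|\sum_i\xi_if(Z_i)\Big|\Big).
\]
Contraction \citep[Theorem~4.12]{LT91} states that, for a bounded set $V\subseteq\RR^m$ and $1$-Lipschitz functions $f_i$ with $f_i(0)=0$,
\[
\EE H\Big(\frac12\sup_{v\in V}\Big|\sum_i\xi_if_i(v_i)\Big|\Big)\le\EE H\Big(\sup_{v\in V}\Big|\sum_i\xi_iv_i\Big|\Big).
\]

\begin{lemma}\label{lem:dev}
Let $r_l=2^{-l}M/\eta$. With probability at least $1-\delta$, we have $\nu_j\le a_j\le\nu_j+3\tau$ for all $j$, and
\begin{equation}\label{eq:dev}
\sup_{\|u\|\le\frac32r_l}|D_t(u)|\le\tfrac32\eta r_l\qquad\text{for all }1\le t\le T\text{ and }0\le l\le T.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\nu_j=a_j-2\tau$. The variable $\phi_j^2$ lies in $[0,1]$ and has variance at most $\nu_j^2$. By Bernstein's inequality, $|\widehat\nu_j^2-\nu_j^2|\le\sqrt2\,\nu_j\tau+\tau^2$ for all $j$, except with probability $2de^{-m\tau^2}$. This gives $\widehat\nu_j^2\le(\nu_j+\tau)^2$, and also $\widehat\nu_j^2\ge(\nu_j-2\tau)^2$ whenever $\nu_j\ge2\tau$. The bounds on $a_j$ follow.

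Fix $t$ and a radius $r>0$. Condition on the data in $I_0,\dots,I_{t-1}$, and suppose that the bounds on $a_j$ hold. Let $W=m\sup_{\|u\|\le r}|D_t(u)|$. Apply symmetrization, and then contraction with $f_i(v)=\ell_\alpha(\Phi_i^\top\beta^{t-1}+v,S_i)-\ell_\alpha(\Phi_i^\top\beta^{t-1},S_i)$. This gives
\[
\EE\exp\Big(\frac{\tau W}{4r}\Big)\le\EE\exp\Big(\tau\max_j\frac{|\sum_{i\in I_t}\xi_i\phi_{ij}|}{a_j}\Big)\le2\sum_{j=1}^d\Big(\EE\cosh\frac{\tau\phi_j}{a_j}\Big)^m\le2d\,e^{m\tau^2}.
\]
The last step uses $\cosh s\le1+s^2$ for $|s|\le1$, together with $a_j\ge\max\{\tau,\nu_j\}$. By Markov's inequality, $\PP[W>8m\tau r]\le2de^{-m\tau^2}$. We use this for the $T(T+1)$ pairs $(t,l)$, with $r=\frac32r_l$. The total failure probability is at most $2d\,(1+T(T+1))\,e^{-m\tau^2}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:halve}
On the event of Lemma~\ref{lem:dev}, for $0\le t\le T$,
\begin{equation}\label{eq:inv}
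R(\beta^t+u)-R(\beta^t)\ge-(8t+2)\,\eta\|u\|\qquad\text{whenever }\|u\|\ge r_t.
\end{equation}
Moreover, $\|\beta^t-\beta^{t-1}\|\le r_{t-1}$ for $1\le t\le T$.
\end{lemma}

\begin{proof}
We use induction on $t$. Note that $\ell_\alpha(\theta,s)-\ell_\alpha(0,s)\ge-\min\{|s|,|\theta|\}$ and $(\EE(\Phi^\top u)^2)^{1/2}\le\sum_j\nu_j|u_j|\le\|u\|$. By the Cauchy--Schwarz inequality,
\[
R(u)\ge-M-\EE\big[|\Phi^\top u|\,\one\{|S|>M\}\big]\ge-M-\|u\|/\sqrt n.
\]
Since $M=\eta r_0$ and $\eta\ge1/\sqrt n$, this proves \eqref{eq:inv} for $t=0$.

Suppose that \eqref{eq:inv} holds for $t-1$. If $\|u\|=r_{t-1}$, then by \eqref{eq:dev} the objective of round $t$ is larger at $\beta^{t-1}+u$ than at $\beta^{t-1}$, by at least
\[
\big(-(8t-6)-\tfrac32+(8t-4)\big)\eta r_{t-1}>0.
\]
By convexity, every minimizer is within $r_{t-1}$ of $\beta^{t-1}$.

Now let $\|u\|=r_t$. Optimality of $\beta^t$ and the triangle inequality give $\widehat R_t(\beta^t+u)-\widehat R_t(\beta^t)\ge-(8t-4)\eta r_t$. Both $\beta^t$ and $\beta^t+u$ are within $\frac32r_{t-1}$ of $\beta^{t-1}$. Applying \eqref{eq:dev} at these two points,
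\[
R(\beta^t+u)-R(\beta^t)\ge-(8t-4)\eta r_t-3\eta r_{t-1}=-(8t+2)\eta r_t.
\]
Difference quotients of a convex function are nondecreasing along rays, so \eqref{eq:inv} follows for all $\|u\|\ge r_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We work on the event of Lemma~\ref{lem:dev}.

\emph{Coverage.}
The pinball loss is linear away from its kink, where its slope jumps by one. Hence, for all real $\theta,s,v$,
\[
\ell_\alpha(\theta+v,s)-\ell_\alpha(\theta,s)\le v\big(\one\{s\le\theta\}-(1-\alpha)\big)+|v|\,\one\{|s-\theta|\le|v|\}.
\]
Fix $j$ and let $h=r_T/a_j$, so that $h\le2^{-T}M/(16\tau^2)\le nM2^{-T}$. Take $u=\pm he_j$, with the sign for which $u^\top g(\hb)=-h|g_j(\hb)|$. Then $\|u\|=r_T$, and \eqref{eq:inv} together with the last display gives
\[
-(8T+2)\,\eta\,a_jh\le R(\hb+u)-R(\hb)\le-h|g_j(\hb)|+h\,\omega(h).
\]
Thus $|g_j(\hb)|\le80T\tau(\nu_j+3\tau)+\omega(nM2^{-T})$. Multiplying by $|\beta_j|$ and summing over $j$ proves the first bound.

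\emph{Risk.}
Let $c=\frac32\eta r_T=\frac32M2^{-T}$. For $\|u\|\le r_0$, apply \eqref{eq:dev} with the largest $l\le T$ such that $\|u\|\le\frac32r_l$. This shows that $|D_t(u)|\le2\eta\|u\|+c$. Every step $\beta^t-\beta^{t-1}$ has norm at most $r_0$, by Lemma~\ref{lem:halve}. Comparing $\beta^t$ with $\beta^{t-1}$ in the objective of round $t$ therefore gives
\[
R(\beta^t)-R(\beta^{t-1})\le\big(2-(8t-4)\big)\eta\|\beta^t-\beta^{t-1}\|+c\le c.
\]
If $\|\beta\|\le r_0$, then comparing $\beta^1$ with $\beta$ in the objective of the first round gives
\[
R(\beta^1)-R(\beta)\le4\eta\big(\|\beta\|-\|\beta^1\|\big)+2\eta\big(\|\beta\|+\|\beta^1\|\big)+2c\le6\eta\|\beta\|+2c.
\]
If $\|\beta\|>r_0$, the same final bound follows from $R(\beta^1)\le c$ and \eqref{eq:inv} with $t=0$. Summing over the rounds, $R(\hb)-R(\beta)\le6\eta\|\beta\|+(T+1)c$. Since $\eta=8\tau$, $a_j\le\nu_j+3\tau$ and $T+1\le2T$, this is at most the claimed bound.
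\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
We have $\omega(h)\le2\kappa h$, so $\omega(nM2^{-T})\le1/n\le\tau^2$. On the event of Theorem~\ref{thm:rec}, it follows that
\[
|g_j(\hb)|\le80T\tau\nu_j+241T\tau^2\qquad\text{for all }j.
\]
Also $m\ge n/(4T)$, so $\tau\le C\sqrt{T\ln(2dT/\delta)/n}$.

Since $\nu_j\le1$, we get $|g_j(\hb)|\le321T\tau$ when $\tau\le1$. For $\tau>1$ this is trivial, because $|g_j(\hb)|\le1$. This proves the first bound.

For a group $G$ we have $\phi_G\in[0,1]$, so $\nu_G^2\le\pi_G$. Put $\rho=\tau/\sqrt{\pi_G}$. By \eqref{eq:group},
\[
|\pi_G(\calC)-(1-\alpha)|\le\min\{1,\ 80T\rho+241T\rho^2\}\le321T\rho,
\]
which proves the second bound.
\end{proof}

\end{document}
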